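# A Dictatorship Theorem for Forming Equal Teams of Three or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Team formation mechanisms partition players according to their reported preferences over teammates. Serial dictatorship is strategyproof and efficient but unfair, and its fairer competitors give up exact strategyproofness or efficiency. We show that this tradeoff is unavoidable. For equal teams of any size $k\ge3$ and strict additively separable preferences, a deterministic mechanism is strategyproof and Pareto efficient if and only if it is a sequential dictatorship. We assume neither non-bossiness nor group strategyproofness, and the result holds on every larger domain of strict preferences. We also treat randomized mechanisms that are ex post efficient and only strategyproof in expectation. For each of them there is a profile at which envy can be bounded by a single teammate, yet with positive probability the mechanism creates envy that survives the removal of any $\lceil k/2\rceil-1$ teammates.

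## Introduction

Dividing people into project groups or shared apartments requires information that only they have: whom they want to be with. Wright and Vorobeychik (2015) posed this as a mechanism design problem with three goals, namely truthfulness, welfare and ex post fairness. Of their four mechanisms, random serial dictatorship is strategyproof and efficient, but very unfair. Their two drafts are fairer in experiments, but neither strategyproof nor efficient. Their market mechanism, A-CEEI-TF, is strategyproof in the large, and its envy bound is conditional on exact market clearing.

Later work has studied efficient mechanisms that give up strategyproofness (Low, Hajaj, and Vorobeychik 2022), welfare approximation in hedonic games (Flammini, Monaco, and Zhang 2017), and fairness when preferences are known (Li et al. 2023; Deligkas et al. 2025). This leaves open whether any strategyproof and efficient team formation mechanism differs substantially from serial dictatorship.

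In course allocation, the move to approximate mechanisms such as A-CEEI (Budish 2011) was motivated by dictatorship theorems (Pápai 2001; Ehlers and Klaus 2003; Hatfield 2009). These concern players who choose objects, not each other. The closest result to ours is by Root and Ahn (2020), who show that the *group* strategyproof and efficient mechanisms for forming *pairs* are the sequential dictatorships. Rodríguez-Álvarez (2004) proves an impossibility theorem for coalitions of unrestricted size, assuming individual rationality.

All of these theorems assume group strategyproofness or *non-bossiness*, which says that a player cannot change the outcome for others without changing her own. Thomson (2014) argues that the main justification for non-bossiness is technical convenience. Larger teams bring a second difficulty. Every ranking of single partners is additive, but most rankings of teams are not, so few misreports are available to a proof.

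Our contributions, for equal teams of size $k\ge 3$ and strict preferences, are as follows.

1. We characterize all deterministic strategyproof and Pareto efficient mechanisms, on every domain that contains the additive preferences (Theorem 1). To our knowledge, this was not known on the additive domain even under group strategyproofness.
2. We exhibit one profile at which all of these mechanisms, and hence all lotteries over them, produce the largest possible envy (Proposition 1).
3. We prove that envy of about half a team remains unavoidable for ex post efficient mechanisms that are strategyproof in expectation, even where a fair partition exists (Theorem 2).

Thus the unfairness of random serial dictatorship is not a defect of one design. A mechanism that bounds envy by a single teammate whenever possible must give up exact truthfulness or exact efficiency.

## Mechanism Design Problem

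A set $N$ of $n=kT$ players must be partitioned into $T\ge2$ *teams* of size $k\ge3$. Each player has a strict preference over the teams containing her. The preference of $i$ is *additive* if there are values $u_i(j)\ge0$ such that she ranks teams $S$ by $\sum_{j\in S\setminus\{i\}}u_i(j)$. We consider only *tie-free* values, for which these sums are distinct. If a mechanism also accepts ties, our results apply to its restriction to tie-free profiles.

Each player has a set of possible *reports*, each of which specifies a strict preference. Several reports may specify the same preference, so a mechanism may use cardinal information. The domain is *rich* if every additive preference of every player is specified by some report. The additive and unrestricted domains are both rich.

A *deterministic mechanism* maps each profile of reports to a partition. A *randomized mechanism* maps each profile of tie-free values to a lottery over partitions.

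**Incentive Compatibility.** A deterministic mechanism is *strategyproof* if no player ever obtains a team she prefers by changing her report. A randomized mechanism is *strategyproof in expectation* if no player ever raises her expected value by doing so.

**Social Welfare.** A mechanism is *Pareto efficient*, or simply *efficient*, if no partition makes someone better off and nobody worse off than the chosen one. A randomized mechanism is *ex post efficient* if this holds for every partition chosen with positive probability.

**Fairness.** The envy of $i$ is *bounded by $c$ teammates* if, for every $j$ in another team, one can remove at most $c$ of the teammates of $j$ so that $i$ values the rest no more than her own teammates. The case $c=1$ is the criterion of Wright and Vorobeychik. Every partition bounds envy by $k-1$ teammates.

## Team Formation Mechanisms

### Sequential Dictatorship

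A *sequential dictatorship* forms one team per round. In each round it names an unassigned player, as a function of the reports of the players already assigned. This *chooser* receives her favorite team among the unassigned players. In particular, the first chooser is fixed in advance.

Such a mechanism can be bossy. For example, the second chooser might be the first chooser's favorite among the players she left behind.

**Theorem 1.** *For equal teams of size $k\ge3$ and any rich domain of strict preferences, a deterministic mechanism is strategyproof and Pareto efficient if and only if it is a sequential dictatorship.*

The proof is in the appendix. The main task is to find a *dictator*, a player who always receives her favorite team. We first settle the case of two teams. With more teams, we consider profiles at which everyone agrees on a partition, and ask who can force an exchange between two given teams. A player who wins all such contests turns out to be a dictator, and a counting argument shows that such a player exists.

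### Lotteries over Sequential Dictatorships

**Proposition 1.** *For all $k\ge3$ and $T\ge2$, there is an additive profile at which every sequential dictatorship leaves some player with envy not bounded by $k-2$ teammates. At the same profile, some partition bounds all envy by two teammates, and by one if $T\ge k-1$.*

**Proof.** Let $X$ be a set of $k-1$ players, and let the partition $P$ spread $X$ as evenly as possible. Put $u_i(j)=\mathbf 1[j\in X]+\varepsilon_i(j)$. The terms $\varepsilon_i(j)$ are positive, generic, and sum to less than $1$. Choose them so that each of $i$'s teammates in $P$ gets more than all her non-teammates together.

The first chooser's team contains $X$ and one further player $j$. Anyone outside this team values her own teammates at less than $1$. She therefore envies $j$ even after $k-2$ members of $X$ are removed.

In $P$, removing at most two members of $X$ from another team leaves no more of them than $i$ has as teammates. The terms $\varepsilon_i$ then favor her own team. If $T\ge k-1$, no team has two members of $X$, so one removal suffices. ∎

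By Theorem 1, every lottery over deterministic strategyproof and efficient mechanisms produces this envy with probability one.

### Strategyproofness in Expectation

A mechanism that is strategyproof in expectation need not be a lottery over strategyproof mechanisms, so it requires a separate argument.

**Theorem 2.** *Let $k\ge3$ and $T\ge2$. Suppose a randomized mechanism for tie-free additive values is strategyproof in expectation and ex post efficient. Then there is a profile at which*

1. *some partition bounds all envy by a single teammate, but*
2. *with positive probability, the mechanism leaves some player with envy not bounded by $\lceil k/2\rceil-1$ teammates.*

Wright and Vorobeychik showed that a partition bounding envy by a single teammate may not exist. Theorem 2 shows that truthful and efficient mechanisms cannot always select one when it does.

## Conclusion

For equal teams of at least three players with strict preferences, we identified all deterministic strategyproof and efficient mechanisms, and showed that randomization cannot reduce their worst-case envy below about half a team. We do not know whether the bound in Theorem 2 can be raised to that of Proposition 1. Our results also leave open unequal team sizes and approximate strategyproofness.

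## References

Barberà, S., and Peleg, B. 1990. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7.

Budish, E. 2011. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119.

Deligkas, A.; Eiben, E.; Ioannidis, S. D.; Knop, D.; and Schierreich, Š. 2025. Balanced and fair partitioning of friends. *AAAI*.

Dutta, B.; Peters, H.; and Sen, A. 2007. Strategy-proof cardinal decision schemes. *Social Choice and Welfare* 28.

Ehlers, L., and Klaus, B. 2003. Coalitional strategy-proof and resource-monotonic solutions for multiple assignment problems. *Social Choice and Welfare* 21.

Flammini, M.; Monaco, G.; and Zhang, Q. 2017. Strategyproof mechanisms for additively separable hedonic games and fractional hedonic games. arXiv:1706.09007.

Hatfield, J. W. 2009. Strategy-proof, efficient, and nonbossy quota allocations. *Social Choice and Welfare* 33.

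Hylland, A. 1980. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript.

Li, L.; Micha, E.; Nikolov, A.; and Shah, N. 2023. Partitioning friends fairly. *AAAI*.

Low, J.; Hajaj, C.; and Vorobeychik, Y. 2022. A rotating proposer mechanism for team formation. arXiv:2204.04251.

Pápai, S. 2001. Strategyproof and nonbossy multiple assignments. *Journal of Public Economic Theory* 3.

Rodríguez-Álvarez, C. 2004. On the impossibility of strategy-proof coalition formation rules. *Economics Bulletin* 4.

Root, J., and Ahn, D. S. 2020. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776.

Thomson, W. 2014. Non-bossiness. Rochester Center for Economic Research, Working Paper 586.

Wright, M., and Vorobeychik, Y. 2015. Mechanism design for team formation. *AAAI*. arXiv:1501.00715.

## Appendix

### Preliminaries

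We write $K-b+x$ for $(K\setminus\{b\})\cup\{x\}$. A profile is *$P$-unanimous* if everyone ranks her team in the partition $P$ first. An efficient mechanism then chooses $P$.

**Additive reports.** Adding a constant to a player's values does not change her preference, so we allow negative values in constructions. Remaining ties are broken by small perturbations. Any team can be ranked first, or last.

Given a set $A\ni i$ of size $k-1$, we write $\langle x_1,\dots,x_m\rangle$ for a report of $i$ whose top teams are $A+x_1,\dots,A+x_m$, in this order. Giving very high values to $A-i$ produces such a report.

**Options.** We use the option-set method of Barberà and Peleg (1990). In a deterministic mechanism, the *options* of $i$ are the teams she can obtain by varying her own report. Strategyproofness says that she receives her best option, which implies the following.

> **(M)** If $i$ receives $X$, and her new report ranks no team above $X$ that was not above it before, then she still receives $X$. In particular, this holds if $X$ is her new favorite or was her old last choice.

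**Submarkets.** Let $M\subseteq N$, and fix the reports outside $M$. Let the members of $M$ range over reports that induce every additive preference on teams inside $M$. Suppose $M$ is always a union of teams in the outcome. Then a strategyproof and efficient mechanism restricts to one on $M$, with a rich domain. We call this a *submarket*.

A member of $M$ is *loyal to $M$* if she prefers every team inside $M$ to every other team. Suppose $N\setminus M$ consists of teams ranked first by all their members. Then the loyal reports form a submarket. Indeed, if $M$ were not a union of teams, we could keep the teams inside $M$, regroup the rest of $M$, and give the outsiders their favorites. This would be a Pareto improvement.

We use one external result.

> **Hylland's theorem** (Hylland 1980; Dutta, Peters, and Sen 2007). Let a rule map profiles of utility functions on three alternatives, each with a unique maximizer, to lotteries. Suppose it is strategyproof in expectation, and selects an alternative surely whenever that alternative is everyone's maximizer. Then it draws a voter from a fixed distribution and selects her maximizer.

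### Two Teams

When $T=2$, any player's team determines the partition, so we identify the two.

**Lemma 1.** *Let $T=2$, and let a randomized mechanism be strategyproof in expectation. Then there are a partition $P$ and a profile at which at least $n-1$ players rank $P$ first, but $P$ has probability less than one.*

**Proof.** Suppose instead that $n-1$ players who rank a partition first always get it. Split $N$ into a set $A$ of size $k-1$, a set $B$ of size $k-2$, and players $x,y,z$. For $s\in\{x,y,z\}$, let $P_s$ be the partition with team $A+s$. Put $\mathcal P=\{P_x,P_y,P_z\}$. We build a voting rule on $\mathcal P$ whose *voters* are the players in $A\cup B\cup\{z\}$.

Put $g_z=0$. For $i\ne z$, define a value vector $g_i$ as follows. It gives $2$ to the members of $A$ if $i\in A$, and to the members of $B$ otherwise. It gives $1$ to $x,y,z$, and $0$ to everyone else. Call the set of partitions maximizing $g_i$ the *block* of $i$. The block is $\mathcal P$ for $i\in A\cup B$, is $\{P_y,P_z\}$ for $x$, and is $\{P_z,P_x\}$ for $y$.

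Given a voter's utility function $w_i$ on $\mathcal P$, with a unique maximizer, choose values $v_i$ that induce it up to a constant. Unspecified values are zero.

- For $i\in A$, put $w_i(P_s)$ on each $s\in\{x,y,z\}$. For $i\in B$, put $-w_i(P_s)$ on $s$.
- For $z$, first shift $w_z$ to have maximum $0$. Put $w_z(P_x)$ on $y$, $w_z(P_y)$ on $x$, and $w_z(P_z)/(k-1)$ on each member of $A$. The maximizer of $w_z$ then maximizes $v_z$ over all partitions.

Let $v_x$ be the indicator of $z$, and $v_y$ the indicator of $x$.

The *level-$m$ report* of $i$ is a tie-free vector within $1/m$ of $mg_i+v_i$. Choose these reports so that, for large $m$, each voter ranks her maximizer first, $x$ ranks $P_y$ first, and $y$ ranks $P_z$ first. Send the levels to infinity one player at a time, along a fixed free ultrafilter. Let $\psi(w)$ be the limiting lottery. It has three properties.

**(a)** By changing $w_i$, voter $i$ cannot change the expectation of $g_i$, and cannot raise the expectation of her true $v_i$.

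**(b)** If all voters but at most one have maximizer $P_z$, then $\psi$ is supported on $\{P_y,P_z\}$.

**(c)** If all voters have maximizer $P_x$, then $\psi$ is supported on $\{P_z,P_x\}$.

To see these, consider the stage at which the limit for $i$ is taken. Her incentive inequalities have survived the earlier limits. Let $G$ be the supremum of $\mathbb E g_i$ over all her reports. Dividing her inequalities by $m$ shows that $\mathbb E g_i\to G$, whatever $w_i$ is.

Now compare her level-$m$ report for $w_i$ with her level-$m'$ report for $w_i'$, and let $m'\to\infty$. This gives
$$m\,\mathbb E_{w_i,m}\,g_i+\mathbb E_{w_i,m}\,v_i\ \ge\ mG+\mathbb E_{w_i',\infty}\,v_i-O(1/m).$$
Since $\mathbb E_{w_i,m}\,g_i\le G$, letting $m\to\infty$ proves (a), and later limits preserve it. In case (b), player $x$ can obtain $P_z$ surely by ranking it first. So for her $G=\max g_x$, and the limit is supported on her block. Case (c) is the same, with $y$ and $P_x$.

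By (b), $\psi$ is supported on $\mathcal P$ when all members of $A\cup B$ have maximizer $P_z$. By (a), this persists as they change their utilities one at a time. So $\psi$ is a voting rule on $\mathcal P$ that is strategyproof in expectation.

We next check unanimity. If all voters have maximizer $P_y$, only $y$ dissents, so $P_y$ is chosen. If all have maximizer $P_z$, only $x$ dissents, so $P_z$ is chosen.

For $P_x$, start with every voter assigning $(1,1-\varepsilon,0)$ to $(P_y,P_x,P_z)$, so that $P_y$ is chosen. Switch the voters one at a time to $(1-\varepsilon,1,0)$. Each switch raises the probability of $P_z$ by at most $\varepsilon$. By (c), $P_x$ ends with probability at least $1-n\varepsilon$. Now switch the voters to any fixed profile with common maximizer $P_x$. Each switch multiplies the probability of missing $P_x$ by at most a constant independent of $\varepsilon$. Letting $\varepsilon\to0$ shows that $P_x$ is chosen surely at that profile.

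By Hylland's theorem, some voter's maximizer is selected with a fixed positive probability. Give her maximizer $P_x$ and all other voters maximizer $P_z$. This contradicts (b). ∎

**Lemma 2.** *For $T=2$, every deterministic strategyproof and efficient mechanism on a rich domain has a dictator.*

**Proof.** By strategyproofness, the outcome depends only on the reported preferences. Until the last paragraph, all reports are additive.

By Lemma 1, there are a partition $P=\{K,L\}$ and a player $y\in K$ who has an option other than $K$ at some $P$-unanimous profile. Call $|S\cap L|$ the *distance* of a team $S\ni y$. Let $r$ be the least positive distance of an option of $y$ at any $P$-unanimous profile.

*Step 1: an option $S$ at distance $r$ is an option at every $P$-unanimous profile.*

Let $y$ value $S\cap K$ very highly, $L\setminus S$ very low, and $S\cap L$ slightly above $K\setminus S$. She prefers $S$ to $K$, and every other team she prefers to $K$ has distance less than $r$.

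Where $S$ is an option, the outcome is not $P$. It remains different from $P$ as the others change their reports one at a time, keeping $P$ first, because $P$ is not an option for the player who changes. As $K$ is an option for $y$, she receives a team she prefers to $K$. By minimality of $r$, this team is $S$.

*Step 2: every team at distance $r$ is an option at these profiles.*

Let $S$ be an option at distance $r$. Let $S'=S-p+q$, where $p\in S-y$ and $q\notin S$ are teammates in $P$. We choose $P$-unanimous reports at which everyone other than $y$ prefers the partition $S'$ to $S$.

A player outside $\{p,q,y\}$ compares two teams that differ only by exchanging $p$ and $q$, and she can order these two players either way. For $p$ or $q$, the old and new teammates are disjoint. The old ones include someone outside her team in $P$, to whom she can give a very low value.

Let $y$ rank $S'$ first and $S$ second. She receives one of them, and efficiency excludes $S$. So $S'$ is an option, and Step 1 applies to it. Such exchanges connect all teams at distance $r$.

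*Step 3: the options of $y$ are the same at all profiles.*

Say that two players other than $y$ *split* a family of teams if every team in the family contains exactly one of them. No pair splits the options of $y$ at a $P$-unanimous profile. If the two are teammates in $P$, then $K$ contains both or neither. Otherwise some team at distance $r$ contains neither, since $1\le r\le k-1$.

A player $j\ne y$ can move between any two value vectors by crossing one hyperplane $u_j(Z^+)=u_j(Z^-)$ at a time, where $Z^+$ and $Z^-$ are disjoint sets of equal size. By strategyproofness, a crossing either preserves the outcome or makes exactly the players in $Z=Z^+\cup Z^-$ change sides. So the team of $y$ either stays the same or changes by symmetric difference with a fixed set $D$. Here $D=Z$ if $y\notin Z$, and $D=N\setminus Z$ otherwise.

Let $O$ and $O'$ be the option sets of $y$ on the two sides of the hyperplane, and suppose $Q\in O\setminus O'$. Whenever $y$ ranks $Q$ first, she receives $S=Q\triangle D$ on the $O'$ side. Take $p\in S\setminus Q$ and $q\in Q\setminus S$.

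She can rank $Q$ first while valuing $q$ very highly, so no team in $O'$ contains $q$. She can rank $Q$ first while valuing $p$ very low, so every team in $O'$ contains $p$. Each $X\in O$ has $X\in O'$ or $X\triangle D\in O'$, and $p,q\in D$. Hence $p$ and $q$ split both $O$ and $O'$.

An option set that no pair splits is therefore unchanged by any crossing, which proves Step 3. Every team of $y$ is an option at some unanimous profile, so every team is always an option.

Finally, we allow arbitrary reports. Let $y$ rank a partition first while all others rank it last with additive reports. It is chosen. By (M), it is still chosen as the others switch one at a time to any reports. ∎

### Proof of Theorem 1

A sequential dictatorship is strategyproof. A player's report has no effect before the round in which she is assigned, and in that round she either has no say or gets her favorite available team. It is efficient because a Pareto improvement would have to preserve the first chooser's team, then the second's, and so on.

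For the converse, it suffices to show that every strategyproof and efficient mechanism on a rich domain has a dictator. Once we fix the reports of the dictator and of her favorite team, the remaining players form a submarket. Its dictator is the next chooser, and we continue recursively.

We use induction on $T$. One team is trivial, and two teams are covered by Lemma 2. From now on $T\ge3$, and every submarket with fewer teams has a dictator.

**Contests.** Consider a $P$-unanimous profile and distinct teams $K,L\in P$. An *exchange* of $a\in K$ with $L$ is a team $K-b+x$, where $b\in K-a$ and $x\in L$.

**Lemma 3.**

1. *Whether such an exchange is an option for $a$ is unaffected when members of $K\cup L$ change their reports, keeping the profile $P$-unanimous.*
2. *Exactly one member of $K\cup L$ has an exchange with the other team as an option, and all her exchanges with it are options. She is the dictator of the submarket of reports loyal to $K\cup L$.*

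We say that this player *beats* the other team.

**Proof.** Let $a$ rank the exchange first and $K$ second. If she receives $K$, the outcome is $P$ by efficiency. Otherwise she receives the exchange, and neither $K$ nor $L$ is formed. So the exchange is an option exactly when a given $j\in(K\cup L)-a$ misses her favorite team. This does not depend on the rest of $j$'s report, which proves part 1.

By part 1, we may take the members of $K\cup L$ to be loyal. The dictator of this submarket can make every exchange. Nobody else can make one, because the dictator ranks her team in $P$ first. ∎

**Choosing one teammate.** Fix a set $A\ni a$ of size $k-1$. A player $j\notin A$ is *eager* if she ranks $A+j$ first, and *averse* if she ranks it last.

> **(★)** Suppose $A+j$ is an option for $a$, and $j$ changes her report. If $j$ was averse or becomes eager, then $A+j$ remains an option for $a$, and no new team $A+x$ becomes one.

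The first assertion follows from (M). For the second, suppose $A+x$ was not an option. With the report $\langle x,j\rangle$, player $a$ received $A+j$. By (M) she still does, so $A+x$ is still not an option.

Applying (★) in both directions gives a useful consequence. If $A+j$ is an option, a change between two eager reports of $j$, or between two averse ones, preserves all options of the form $A+x$.

**Lemma 4.** *Let $R$ be $P$-unanimous, let $a\in K\in P$, and let $E$ be empty or a team of $P$ other than $K$. Suppose $a$ beats every team of $P$ other than $K$ and $E$. Fix $b\in K-a$, and put $A=K-b$ and $W=N\setminus(A\cup E)$.*

*Then every $A+x$ with $x\in W$ is an option for $a$ whenever $b$ is eager and the members of $(A-a)\cup E$ report as in $R$.*

**Proof.** Keep the reports of $(A-a)\cup E$ fixed and $b$ eager throughout. Call a profile *full* if all teams $A+x$ with $x\in W$ are options for $a$. The profile $R$ is full.

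Make the members $j$ of $W-b$ averse one at a time, keeping the profile $P$-unanimous. By Lemma 3, $A+j$ remains an option. By (★), the reverse change would create no new option, so none was lost. Thus one profile with all of $W-b$ averse is full. By (★), all such profiles are full.

Suppose the lemma fails. Choose a profile that is not full, with the set $C$ of non-averse members of $W-b$ as small as possible. Then $C\neq\emptyset$. Moreover:

> **(†)** For $c\in C$, the team $A+c$ is an option for $a$ whenever the members of $W\setminus(C+b)$ are averse.

Indeed, making $c$ averse gives a full profile by minimality, and (★) lets her change back.

Let $\mathcal C$ be the class of profiles with $C+b$ eager and the rest of $W$ averse. By (†) and (★), making the members of $C$ eager keeps our profile from being full. By (★), if one profile in $\mathcal C$ were full then all would be. So none is full.

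Fix $c\in C$. For $p\in W-c$, a *$p$-report* of a player in $W$ is an additive report such that:

- the members of $A$ have the highest values if she is to be eager, and the lowest if she is to be averse;
- she prefers every team inside $W$ to every team that meets $E$ and avoids $A$;
- within $W$ she values $c$ and $p$ most, omitting herself.

*Claim. Let $x,p\in W-c$ be distinct. At a profile in $\mathcal C$ where all members of $W-x-c$ make $p$-reports, $A+x$ is an option for $a$.*

To prove the claim, we vary the reports of $a$ and $c$. We first establish two facts.

**(α)** *If $a$ ranks $A+x$ first, then $c$ has an option inside $W$ that contains $p$.*

Make $c$ averse, and let the members of $M=W-x$ range over additive reports that keep their status and satisfy the second condition above. These profiles are full by minimality of $C$, so $a$ receives $A+x$. Efficiency then makes $M$ a union of teams, by the same improvement as for loyal reports. So $M$ is a submarket and has a dictator. When all its members make $p$-reports, the dictator's favorite team in $M$ contains both $c$ and $p$, since $k\ge3$.

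**(β)** *If $a$ ranks $A+p$ first, then $c$ has no option containing $p$.*

Let $c$ be averse and prefer every team with $p$ to every team without $p$. The profile is full, so $a$ receives $A+p$. Thus $c$ does not get $p$, and hence cannot.

Now let $c$ value $p$ very highly and the members of $A$ next. She ranks $A+c$ below every team with $p$, and above every other team without $p$.

If $a$ reports $\langle x,c\rangle$, she receives $A+x$ or $A+c$ by (†). By (α), player $c$ receives a team with $p$, so $a$ receives $A+x$. Thus $A+x$ is an option for $a$.

If $a$ instead reports $\langle p,x,c\rangle$, she therefore receives $A+p$ or $A+x$. By (β), the team of $c$ lacks $p$, and it is not $A+c$. So against this report of $a$, the team $A+c$ is not an option for $c$.

Finally, let $c$ be eager and, among teams that avoid $A$, prefer those containing $p$. With $\langle p,x,c\rangle$, player $a$ cannot receive $A+c$. By (†), either $A+p$ or $A+x$ is an option for her. If $A+x$ is not, then with $\langle x,p\rangle$ she receives $A+p$. Player $c$ then receives a team that avoids both $A$ and $p$, although (α) gives her a better option. So $A+x$ is an option. By (★), the same holds for every eager report of $c$, which proves the claim.

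Now take a profile in $\mathcal C$ at which all of $W-c$ make $p$-reports. By the claim and (†), $A+x$ is an option for every $x\in W-p$. Choose $q\in W-c-p$, and switch the members of $W-c-p$ to $q$-reports, staying in $\mathcal C$. By (★), these options are preserved. The claim, with $(p,q)$ in place of $(x,p)$, shows that $A+p$ is an option too. This profile in $\mathcal C$ is full, a contradiction. ∎

**Lemma 5.** *A player $a$ who beats all other teams at some unanimous profile is a dictator.*

**Proof.** Say that $a$ *commands* a team $K\ni a$ if the following holds. Whenever the members of $K-a$ rank $K$ first, $K$ and all teams $K-b+x$ with $b\in K-a$ and $x\notin K$ are options for $a$.

If $a$ beats all other teams at a unanimous profile where her team is $K$, then she commands $K$. Indeed, Lemma 3 allows the members of $K$ to make any reports with $K$ first, and Lemma 4 with $E=\emptyset$ frees everyone else.

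Suppose $a\in A$ commands $K=A+b$. We show that she commands $K'=A+x$. Take a partition $P$ containing $K$, let $L\in P$ contain $x$, and obtain $P'$ by swapping $b$ and $x$.

Start at a $P$-unanimous profile with $K\cup L$ loyal. Let each member of $A-a$ make an additive report with $K$ first and $K'$ second. Choose her values for $b$ and $x$ so close that interchanging them affects no comparison involving a team $A+z$ with $z\notin\{b,x\}$.

Since $a$ commands $K$, she beats $L$ and is the dictator of the submarket $K\cup L$. Let $x$ and $b$ switch to loyal reports that rank their teams in $P'$ first. Then $K$ is still an option for $a$. If $b$ returned to her eager report, all teams $A+z$ would be options, because $a$ commands $K$. By (★), they are options already.

Let the members of $A-a$ interchange their values for $b$ and $x$, one at a time. By (M), every $A+z$ with $z\notin\{b,x\}$ remains an option. Once $a$ ranks $K'$ first, the profile is $P'$-unanimous, and each team of $P'$ other than $K'$ contains such a $z$. So $a$ beats all other teams and commands $K'$. Repeating this step, she commands every team containing her.

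Suppose that at some profile not every team is an option for $a$. Then there are an option $K$ and a non-option $K'$ that differ in one player. Let $a$ rank $K'$ first and $K$ second, so that she receives $K$. By (M), she still does as the members of $K-a$ switch one at a time to rank $K$ first. Then $K'$ is still not an option, although $a$ commands $K$. This is a contradiction. ∎

**Lemma 6.** *Some player beats all other teams at some unanimous profile.*

**Proof.** Suppose not. For each team $E$, fix reports $R_E$ in which its members rank $E$ first. Let $\delta(E)\notin E$ be the dictator of the resulting submarket of reports loyal to $N\setminus E$.

Consider any $P$-unanimous profile with $E\in P$ reporting $R_E$. Then $\delta(E)$ beats every team other than $E$ and her own. This is immediate when $N\setminus E$ is loyal. Lemma 3 then frees the reports of her own team, and Lemma 4 frees the remaining reports outside $E$.

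We claim that, for all disjoint teams $E$ and $F$,
$$\delta(E)\in F\quad\text{or}\quad\delta(F)\in E. \tag{1}$$
Otherwise $a=\delta(E)$ and $b=\delta(F)$ both lie outside $E\cup F$. Consider $P$-unanimous profiles with $E,F\in P$ reporting $R_E$ and $R_F$. There are three cases.

- If $a=b$, this player beats all other teams, contrary to our assumption.
- If $a\ne b$ and $T\ge4$, choose $P$ to separate them. Each beats the other's team, contrary to Lemma 3.
- If $a\neq b$ and $T=3$, both lie in the third team $K$. Then $a$ beats $F$ and $b$ beats $E$.

In the last case, pick $z\in K-a-b$, $e\in E$ and $e'\in F$, and put $A=K-z$. If $b$ reports $\langle z,e,e'\rangle$, then $a$ receives $A+e'$ by reporting $\langle e',z,e\rangle$. By (M), this persists when $b$ switches to $\langle e,z,e'\rangle$.

Symmetrically, if $a$ reports $\langle z,e',e\rangle$, then $b$ receives $A+e$ by reporting $\langle e,z,e'\rangle$. This persists when $a$ switches to $\langle e',z,e\rangle$. The two routes end at the same profile with different outcomes, which proves (1).

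In any partition, let each team $E$ point to the team containing $\delta(E)$. By (1), these $T$ pointers cover all $\binom T2$ pairs of teams. Hence $T=3$, and *exactly* one alternative in (1) holds for all disjoint $E$ and $F$.

Fix $E$, and put $a=\delta(E)$ and $W=N\setminus(E+a)$, so that $|W|=2k-1$. For $c\in E$, put $E_c=E-c+a$. Every team $F\subseteq W$ has $\delta(F)\in E$ by (1). Therefore
$$\delta(F)=c\iff\delta(F)\notin E_c\iff\delta(E_c)\in F.$$
So every team inside $W$ contains $\delta(E_c)$ for exactly one $c\in E$.

In particular, some $\delta(E_c)$ lies in $W$. A team inside $W$ that avoids this player gives $c'\ne c$ with $\delta(E_{c'})\in W$. But some team inside $W$ contains both $\delta(E_c)$ and $\delta(E_{c'})$, a contradiction. ∎

Lemmas 5 and 6 give a dictator, which completes the induction and proves Theorem 1. ∎

### Proof of Theorem 2

Call a report *flat* if all its values lie in $[1,1+1/k]$. Every additive preference has a flat report. A player with a flat report has envy bounded by a single teammate in every partition, since $(k-2)(1+1/k)<k-1$.

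**Finding a player with influence.** Fix $T-2$ teams whose members make flat reports ranking their own team first. Let $M$ be the remaining $2k$ players.

Represent each tie-free value vector on $M$ by a flat loyal report whose restriction to $M$ is a positive affine image of it. By ex post efficiency, $M$ is then always a union of teams. We obtain a two-team mechanism that is strategyproof in expectation.

Lemma 1 and efficiency give a partition $P$ of $N$, with teams $K,L\subset M$, and a player $y\in K$ with the following property. All others rank their teams in $P$ first, and $y$ has a flat loyal report $u^1$ at which $P$ has probability less than one.

Choose a generic flat loyal report $u^0$ ranking $K$ first, and put $u^t=(1-t)u^0+tu^1$. These vectors are flat and loyal, and all but finitely many are tie-free. For each $t$, at most one other team ties with $K$.

When $y$ reports a tie-free $u^t$, ex post efficiency gives:

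> **(‡)** Every partition in the support is either $P$ or gives $y$ a team she prefers to $K$.

By loyalty, any such preferred team lies inside $M$ and meets both $K$ and $L$.

**Isolating one team.** Let $V(t)$ be the supremum, over all reports of $y$, of her expected gain over $K$, measured by $u^t$. The function $V$ is convex, continuous and nonnegative, with $V(0)=0<V(1)$. By (‡) and strategyproofness, a tie-free $u^t$ yields $P$ surely if and only if $V(t)=0$.

Let $t^*$ be the largest zero of $V$. Fix a tie-free $u^t$ with $t>t^*$, so close to $t^*$ that every team preferred to $K$ under $u^t$ is weakly preferred under $u^{t^*}$.

At the report $u^t$, every team that $y$ receives with positive probability is at least as good as $K$ under $u^{t^*}$. Since $V(t^*)=0$, all of these teams tie with $K$ under $u^{t^*}$. Since $V(t)>0$, one of them differs from $K$. So $y$ receives, with positive probability, the unique team $S\ne K$ that ties with $K$ at $t^*$.

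This conclusion persists if a player $j\in M-y$ switches to *any* report that ranks her team in $P$ first. Indeed, (‡) still holds, so at every tie-free point of the segment $j$ receives her favorite team exactly when the outcome is $P$. By strategyproofness, whether she receives it surely is the same under both reports. Hence $t^*$ is unchanged, and the preceding argument applies with the same $t$ and $S$.

**Creating envy.** One of $K$ and $L$, call it $J$, contains at least $\lceil k/2\rceil$ members of $S$. Since $S$ meets both teams, there are players $j\in J\setminus S$ and $h\in S\setminus J$.

Let $j$ value each member of $S\cap J$ at slightly more than $1$. Give all other players positive values with total less than $1$, with her remaining teammates in $J$ highest among them. She still ranks $J$ first, so $S$ is formed with positive probability.

In that event, $j$ values her own teammates at less than $1$. The teammates of $h$ include at least $\lceil k/2\rceil$ players whom she values above $1$. Her envy is therefore not bounded by $\lceil k/2\rceil-1$ teammates.

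At the same profile, $P$ gives $j$ her favorite team, and everyone else has a flat report. So $P$ bounds all envy by a single teammate. ∎
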